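# Timely Event Detection with Short Packets: Nearly Tight Delay Bounds for Lossy Networks in Which Flooding Is Fast

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the framework of Canzian and van der Schaar, $K$ networked learners detect an event by forwarding one-bit local predictions and taking a weighted majority. Over reliable links, partial sums serve a given learner equally fast with logarithmic packets. We ask two questions: (1) Does this remain true when packets are lost at random? (2) If not, how much delay do short packets cost? We assume a known topology, known integer weights of magnitude at most $K$, and independent losses of probability $p\in[1/K,1/2]$ that are not reported to the sender. We consider the networks in which flooding brings all relevant predictions to a given learner in a fixed number of slots, with probability at least $1-1/K$. We construct such networks, and events decided by a single vote, on which every scheme with polylogarithmic packets is wrong with probability $1/2-o(1)$ in each of the first $\Omega\big(\sqrt{\ln K/(\ln(1/p)+\ln\ln K)}\big)$ slots. Conversely, we give a scheme with polylogarithmic packets whose delay is $O\big(\sqrt{\ln K/\ln(1/p)}\big)$ on every such network. This is the square root of the worst-case delay of tree aggregation with retransmissions. The bounds match up to a constant factor for $p\le 1/\ln K$, and up to a factor $O(\sqrt{\ln\ln K})$ otherwise. For fixed $p$, bounded worst-case delay is possible exactly when the packets have polynomial size.**

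***Index Terms*—Event detection, networked learners, weighted majority, packet loss, in-network aggregation, lower bounds.**

## I. Introduction

Large monitoring systems often reach a decision by a vote. Many devices each classify their own data, and their opinions travel over a network to the place where the decision is needed. Such a system should be fast, should tolerate lost packets, and should not overload its links.

As an example, suppose that the meters of a power grid report to a control room through gateways, and that every meter is heard by several gateways. If the gateways repeat all the reports they hear, a lost packet does no harm, but the packets are long. If they send only totals, the packets are short, but the control room cannot tell which meters were counted twice and which were omitted. If each meter uses one gateway and retransmits, the control room must wait for the unluckiest meter.

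Canzian and van der Schaar [1] introduced a framework for timely detection in such systems. Their learners take the first option: they forward local predictions individually and combine them by weighted majority. They discuss random communication errors [1, Sec. V-C], and their first open problem is to reduce the information exchanged in large networks. For a single learner over reliable links this is easy once the weights are known, because partial sums along a shortest-path tree add no delay.

Our aim is to determine how far the exchanged information can be reduced over *lossy* links. Let $p$ be the loss probability, and let

$$R\triangleq \frac{\ln K}{\ln(1/p)}.$$

About $R$ retransmissions are needed before each of $K$ links has succeeded once. We study networks with enough redundant paths for flooding to avoid this wait and finish in constant time. For integer weights of magnitude at most $K$, and without free acknowledgments, we obtain two results.

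1. There is a network on which flooding takes two slots, but every scheme with polylogarithmic packets needs $\Omega\big(\sqrt{\ln K/(\ln(1/p)+\ln\ln K)}\big)$ slots to decide a close vote. The scheme may be nonlinear, randomized and interactive.
2. On every network on which flooding takes constant time, polylogarithmic packets and $O(\sqrt R)$ slots suffice.

Thus the long packets of [1] cannot in general be shortened to $K^{o(1)}$ bits at a bounded cost in delay, however small the fixed loss probability is.

Section II discusses earlier work, and Section III defines the setting. Section IV describes the scheme. Section V states the upper and lower bounds, and Section VI concludes. The proofs are in the appendices.

## II. Related Works

The closest results concern *fault-tolerant aggregation*. Chen, Yu, Zhao and Gibbons [2] prove an exponential gap between the communication needed to compute a sum with and without failures. Zhao, Yu and Chen [3] give a nearly optimal trade-off between communication and time in that model. Their failures are permanent crashes chosen by an adversary, whereas ours are transient and independent. Aggregation is also known to be hard in directed networks [4], and double counting obstructs linear consensus in diameter time [5]. Our hard network is undirected, is known to all learners, and is trivial when $p=0$.

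The *sensor network* literature uses trees for exact sums [6], duplicate-insensitive sketches for approximate sums over multiple paths [7], and combinations of the two [8]. A maximum is unaffected by duplicates, and its convergence time over lossy links is analyzed in [9]. Approximate sums do not decide close votes, which are the subject of our lower bound.

Lower bounds for *computation over noisy networks* are known for broadcast channels [10], for interactive communication on a star [11], and through cut-set and data-processing arguments [12]. In our hard network, neither the losses nor the packet size alone causes any extra delay. We know of no earlier unbounded lower bound for this situation under independent losses, and of no earlier $o(R)$ upper bound with short packets for all networks on which flooding is fast.

Several of our ideas have antecedents. Removing the last message and inducting backward is the classical argument for the *coordinated attack* problem [13], [14]. Balancing degree against girth is also the source of the square root in the bounds of Kuhn, Moscibroda and Wattenhofer [15]. Rerouting requests through one another along short cycles follows Parter and Yogev [16], and we obtain disjoint detours by removing successive spanners [17], as in [18]. The main new ingredient is Lemma 2, which carries out the backward induction in relative entropy for all learners simultaneously.

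## III. The Considered Detection Setting

There are $K$ learners on a connected undirected network $\mathcal G$, and time is slotted. During an event, learner $j$ has a fixed local prediction $s_j\in\{-1,+1\}$. As in the realizable case of [1], the label is

$$y=\operatorname{sgn}\Big(w_0+\sum_j w_js_j\Big).$$

The weights are integers of magnitude at most $K$. The learners with $w_j\ne0$ are *informative*. The weights and the network are known to everyone, as they would be after a training period. This knowledge only strengthens the lower bound. We follow the performance of one learner, denoted by $o$.

A slot has three phases.

**1. Observation:** each learner obtains its local prediction.

**2. Exchange:** each learner sends a packet of $B$ bits to each neighbor. The packets may differ, and they are arbitrary functions of the sender's history and of private or shared randomness. Each packet is independently replaced by the loss symbol $\perp$ with probability $p$, where $1/K\le p\le1/2$. The two directions of a link are independent, and the sender is not told the outcome. Acknowledgments must be sent in ordinary packets.

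**3. Final prediction:** learner $o$ outputs a label.

Feedback about an event may arrive after the event ends. Following [1], an event is *detected with delay $D$* if the output is wrong in its first $D$ slots and correct in all the remaining ones, of which there is at least one.

A scheme has *latency $T$ and error $\delta$* if, for every sequence of events and every event that lasts at least $T$ slots, the output in its $T$-th slot is correct with probability at least $1-\delta$.

By *flooding* we mean that every learner forwards the most recent copy it has of every local prediction, with no limit on packet size. A network with its weights is *$\tau$-fast* if, with probability at least $1-1/K$, flooding brings all informative predictions to $o$ within $\tau$ exchanges. In particular, every informative learner is then within distance $\tau$ of $o$.

Throughout, $\tau$ is a fixed positive integer and $K$ is large. We write $\operatorname{polylog}K$ for a quantity bounded by $(\ln K)^c$, where $c$ depends only on $\tau$.

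**Example: Relay Network.** Let the neighbors of $o$ be *relays*, and let every other learner be a *sensor* linked to $\lceil8\ln K\rceil$ relays. The sensors have weight one, and all other weights are zero. A sensor fails to reach $o$ in two exchanges with probability at most $(3/4)^{8\ln K}\le K^{-2}$. Hence the network is 2-fast, and flooding detects an event of at least two slots with delay at most one, with probability at least $1-1/K$. Without losses, $O(\ln K)$-bit packets give the same delay: each sensor is assigned to one relay, which sends a sum.

## IV. The Proposed Aggregation Scheme

The scheme adds the weighted predictions along a tree. A partial sum that is not acknowledged in time is sent again over many disjoint detours. All detours end at the original recipient, which can therefore discard duplicates.

### A. Primary routes

Define

$$f\triangleq\lceil R/(2\tau)\rceil,\qquad m\triangleq\lceil f/(4\tau)\rceil,\qquad \Lambda\triangleq f^\tau. \tag{1}$$

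Since $1\le R\le\log_2K$, all three are $\operatorname{polylog}K$.

Take a shortest-path tree rooted at $o$, and keep only the paths from the informative learners to the root. Its depth is at most $\tau$. A node of this tree is an *aggregator* if it is informative, is $o$, or has at least $f$ children.

Each aggregator other than $o$ has one *request*: it must deliver the weighted sum of its subtree to its nearest aggregator ancestor. The tree path between them is the *primary route*. Every non-aggregator has fewer than $f$ children, so a link lies on at most $\Lambda$ primary routes.

### B. Backup routes

The next lemma trades the length of the detours against the number of requests that share a link.

**Lemma 1.** *In a $\tau$-fast network, for every integer $1\le k\le\ln K$, each request can be given $m$ pairwise link-disjoint paths from its sender to its recipient, each of length at most $10\tau k$, so that every link is used by the paths of at most*

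$$\Gamma=K^{5\tau/k}\operatorname{polylog}K$$

*requests.*

*Proof:* See Appendix A. ∎

We call these paths the *backup routes*. Although $\Gamma$ may be large, few requests will need them.

### C. Transmission rule

A *word* holds the identity of a request and either a partial sum or an acknowledgment. It has $O(\ln K)$ bits. To send a word along a route, each node that has received it repeats it to the next node in every exchange of the allotted period.

Given $k$ and a waiting parameter $0\le z\le5\tau R$, set

$$T_1=\lceil3(2\tau+z)\rceil,\qquad T_2=3(10\tau k+24\tau^2),\qquad T=\tau(T_1+T_2).$$

A run may place at most

$$U=\lceil\tau\Lambda(2\Gamma p^z+5\log_2K)\rceil$$

words in a packet. Any excess is discarded.

---

**Algorithm** Tree Aggregation with Detours (TAD), one run

**For** $h=\tau,\tau-1,\dots,1$:

1. Every aggregator at depth $h$ that has received all the requests addressed to it computes its subtree sum. The other aggregators at that depth originate nothing.
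2. For $T_1$ exchanges, the sums travel on their primary routes, and the recipients return acknowledgments on the same routes.
3. For $T_2$ exchanges, every unacknowledged sum travels on all its backup routes.

**If** $o$ has received all the requests addressed to it, it computes the label. **Else** the run fails.

---

The learners do not know when events begin, so a new run starts in every slot, using the predictions of that slot. In each slot, $o$ outputs the result of the run that has just ended. If that run failed, $o$ repeats its previous output.

## V. Performance Guarantees and Limits

### A. Delay of the proposed scheme

**Theorem 1.** *Fix $\tau$ and let $K$ be sufficiently large. On every $\tau$-fast network, a run of TAD never computes a wrong label, and it fails with probability at most $1/K$. TAD has latency $T=O(k+z)$, error at most $1/K$, and packet size*

$$B\le\big(1+K^{5\tau/k}p^z\big)\operatorname{polylog}K. \tag{2}$$

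*The implied constants depend only on $\tau$.*

*Proof:* See Appendix B. ∎

*Remark 1.* Suppose that an event and its predecessor both last at least $T$ slots. If the runs started in their first slots succeed, the output equals the old label for the first $T-1$ slots of the event and the new label afterwards. Hence the event is detected with delay at most $T-1$, with probability at least $1-2/K$.

### B. A lower bound for all schemes

We measure the effect of a learner by replacing everything it sends with noise. Let $\mu$ give probability $1-K^{-2}$ to $\perp$ and spread the rest uniformly over $\{0,1\}^B$. A learner $v\neq o$ is *muted* in an exchange if:

- each neighbor other than $o$ receives from it an independent symbol with law $\mu$;
- its packet to $o$, if there is one, is replaced by an independent uniform packet.

We write $D(\cdot\|\cdot)$ for relative entropy in nats, and set

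$$\beta\triangleq B+2\ln K,\qquad A\triangleq16\beta/p^2.$$

Lemma 2 states that, in the absence of short cycles, the total effect of the learners on $o$ grows by at most a factor $A$ per exchange. The degrees of the other learners play no role.

**Lemma 2.** *Let $K\geq3$. Suppose that $o$ has $n$ neighbors and that $\mathcal G-o$ has no cycle of length at most $2T$. Fix a deterministic scheme, the initial states and inputs of all learners, and the losses on the links of $o$. Let $\Pi$ be the list of packets sent to $o$ in $T$ exchanges. Let $P$ be its law, and let $Q_v$ be its law when $v$ is muted in all $T$ exchanges. Then*

$$\sum_{v\ne o}D(P\|Q_v)\le nA^T. \tag{3}$$

*Proof:* See Appendix C. ∎

If there are many more than $nA^T$ sensors, learner $o$ cannot tell whether a typical sensor took part at all. It then cannot decide a close vote.

**Theorem 2.** *Let $K$ exceed an absolute constant, and let $T$ be an integer with*

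$$1\le T\le\frac12\sqrt{\frac{\ln K}{\ln A}}. \tag{4}$$

*There are a 2-fast relay network on $K$ learners and a distribution of events with the following property. If the events are drawn independently and have a common duration of at least $T$ slots, then, for every scheme with $B$-bit packets, the output of $o$ in each of the first $T$ slots of an event is wrong with probability at least*

$$\frac12-2\exp\Big(-\frac14\sqrt{\ln K}\Big). \tag{5}$$

*Proof:* See Appendix D. ∎

*Remark 2.* If the events last exactly $T\geq2$ slots, (5) is a lower bound on the expected mis-detection probability, whereas that of flooding is at most $1/K$. A longer event is either missed or detected with delay at least $T$, with probability at least (5).

*Remark 3.* The zero weights are not essential. When $K$ is odd, the construction has an even number of non-sensors. Fixing half of their predictions to $+1$ and half to $-1$ makes the label the plain majority of all $K$ learners.

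### C. The optimal delay

Let $T^*$ be the least $T$ such that every $\tau$-fast network on $K$ learners admits a scheme with $B$-bit packets, latency at most $T$ and error at most $1/3$. For $\tau\ge2$ and large $K$, Theorem 2 gives

$$T^*>\frac12\sqrt{\ln K/\ln A}.$$

In Theorem 1, the choice $k=\lceil\sqrt R\rceil$ and $z=5\tau\sqrt R$ gives $K^{5\tau/k}p^z\le1$. These two facts prove the first corollary.

**Corollary 1.** *Fix $\tau\ge2$ and a constant $c$ that is sufficiently large in terms of $\tau$. For $B=\lfloor(\ln K)^c\rfloor$, uniformly in $1/K\le p\le1/2$,*

$$\Omega\left(\sqrt{\frac{\ln K}{\ln(1/p)+\ln\ln K}}\right)\le T^*\le O\left(\sqrt{\frac{\ln K}{\ln(1/p)}}\right).$$

*In particular, $T^*=\Theta(\sqrt R)$ when $p\le1/\ln K$.*

Taking instead $z=0$ and $k=\lceil10\tau/\varepsilon\rceil$ gives the second.

**Corollary 2.** *Fix $\tau\ge2$ and $p\in(0,1/2]$. If $B=K^{o(1)}$, then $T^*\to\infty$. If $B=\lceil K^\varepsilon\rceil$ for a fixed $\varepsilon\in(0,1]$, then for all sufficiently large $K$,*

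$$\Omega(\varepsilon^{-1/2})\le T^*\le O(\varepsilon^{-1}).$$

## VI. Conclusions and Future Work

Independent packet losses prevent networked learners from having both the speed of flooding and the short packets of tree aggregation. On networks where flooding takes constant time, the worst-case delay with polylogarithmic packets is the square root of the retransmission time, up to a factor $O(\sqrt{\ln\ln K})$.

Three questions remain open. First, for fixed $p$ we have not removed that factor, or the gap in Corollary 2. Both come from the factor $\beta$ that Lemma 2 loses in each exchange. Second, the lower bound uses the fact that only the receiver observes a loss, and we do not know whether it holds with free and reliable acknowledgments. Third, the exponent of the logarithm in (2) grows with $\tau$, so networks with a growing flooding time need a finer analysis.

## Appendix A
## Proof of Lemma 1

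**Step 1: Disjoint paths to $o$.** Suppose that a set $F$ of links meets every path of length at most $\tau$ from some informative learner to $o$. With probability $p^{2\tau|F|}$, all packets on $F$ are lost for $\tau$ exchanges, and flooding fails. Hence $p^{2\tau|F|}\le1/K$, which gives $|F|\ge f$.

Now let $|F|<f$. Every aggregator has a path to $o$ of length at most $2\tau$ that avoids $F$. This is clear for $o$ and for informative learners. Any other aggregator has $f$ link-disjoint downward tree paths to informative learners. One of them avoids $F$, and it can be continued to $o$.

Let request $j$ have sender $u_j$ and recipient $v_j$. We choose greedily $m$ *pairs*, each consisting of a path from $u_j$ to $o$ and a path from $v_j$ to $o$, both of length at most $2\tau$, so that different pairs of $j$ share no link. This is possible because $4\tau(m-1)<f$.

**Step 2: One route per request.** We construct the backups in $m$ stages. In stage $i$, let $(P_j,P'_j)$ be the $i$-th pair of request $j$. Let $F_j$ contain the links of all its pairs and of its earlier backups. Then $|F_j|\le\phi\triangleq14\tau km$.

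We will give each request a walk from $u_j$ to $v_j$, of length at most $10\tau k$, whose links lie in $P_j\cup P'_j$ or outside $F_j$. By the definition of $F_j$, the walks that a request receives in different stages are link-disjoint. Each walk can be shortened to a path. It remains to carry out one stage with load $K^{5\tau/k}\operatorname{polylog}K$ per link.

Set

$$\Lambda'=\Lambda+8\tau,\qquad b=\phi\Lambda'+1,\qquad\theta=8bK^{1/k}.$$

We serve the requests in batches. Let $N$ be the number still unserved. If $N\le\theta^{4\tau+1}$, each remaining request follows $P_j$ and then the reverse of $P'_j$, and the stage ends. Otherwise we form a batch by Steps 3 and 4.

**Step 3: Segments with few ends.** Let $\mathcal J$ initially contain the $N$ unserved requests. Give each one a *segment*, initially its primary route, with left end $u_j$ and right end $v_j$.

If the segments of $\mathcal J$ have more than $|\mathcal J|/\theta$ distinct left ends, keep in $\mathcal J$ one request for each left end. Then extend each retained segment by the next link of $P_j$, unless its left end is already $o$. There is a symmetric operation for the right ends, using $P'_j$. Repeat until neither operation applies.

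An operation reduces $|\mathcal J|$ by a factor of at most $\theta$. As long as at most $2\tau$ operations have been made on each side,

$$|\mathcal J|\ge N/\theta^{4\tau}>\theta. \tag{6}$$

After $2\tau$ operations on one side, all ends on that side equal $o$. By (6), that side is never extended again. Hence the process stops, and (6) holds at the end.

The retained ends in an operation are distinct, so the operation appends any given link to at most two segments. Thus every link lies in at most $\Lambda'$ final segments. Each segment has length at most $5\tau$.

**Step 4: Detours through other segments.** Form a multigraph $H$ with one edge for each request in $\mathcal J$, joining the two ends of its segment. Loops are allowed. It has $\nu\le\min\{K,2|\mathcal J|/\theta\}$ vertices.

We use the greedy spanner theorem [17]: every graph on $\nu$ vertices has a subgraph with at most $2\nu^{1+1/k}$ edges in which the ends of every original edge are within distance $2k-1$. Loops and parallel edges do not affect this statement.

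Removing $b$ successive spanners removes at most $2b\nu K^{1/k}\le|\mathcal J|/2$ edges. Therefore, any subgraph of $H$ with more than $|\mathcal J|/2$ edges contains an edge $j$ whose ends are joined by $b$ edge-disjoint paths, each of length at most $2k-1$ and avoiding $j$. For a loop these paths are empty. At most $\phi\Lambda'<b$ segments meet $F_j$, so one of the paths uses only segments that avoid $F_j$.

Serve $j$ by the following walk. Follow $P_j$ from $u_j$ to the left end of its segment, traverse the segments of the chosen path, and follow $P'_j$ backward from the right end to $v_j$. The length is at most $4\tau+5\tau(2k-1)\le10\tau k$.

Delete $j$ and the chosen path from $H$, and repeat while more than $|\mathcal J|/2$ edges remain. Each repetition deletes at most $2k$ edges, so the batch serves at least

$$|\mathcal J|/(4k)\ge N/(4k\theta^{4\tau})$$

requests. All other requests wait for later batches. Each segment contributes to at most one walk, so the batch has load at most $\Lambda'$.

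There are at most $4k\theta^{4\tau}\ln K+1$ batches. The load of the stage is therefore at most

$$\Lambda'\big(4k\theta^{4\tau}\ln K+1\big)+\theta^{4\tau+1}\le K^{5\tau/k}\operatorname{polylog}K.$$

Summing over the $m$ stages proves the lemma. ∎

## Appendix B
## Proof of Theorem 1

An aggregator computes a sum only after receiving all the requests addressed to it, and it counts each request once. By induction on the tree, every computed sum is correct.

To bound the failure probability, we analyze a run without the limit $U$ and show that the limit is unlikely to be exceeded. In each exchange, the foremost copy of a word advances along its route with probability $1-p$. Let $X$ be binomial with parameters $t$ and $1-p$. The probability of not crossing $\ell$ links in $t$ exchanges is

$$\Pr[X<\ell]\le p^{-\ell}\,\mathbb E[p^X]=p^{-\ell}\big(p(2-p)\big)^t\le p^{t/3-\ell}, \tag{7}$$

where we used $p(2-p)\le p^{1/3}$ for $p\le1/2$.

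Call a request *late* if the losses on its primary route would prevent a round trip in its $T_1$ exchanges. By (7), this has probability at most $p^z$. Only late requests use backups.

A primary route shares links with fewer than $\tau\Lambda$ others. We can therefore color the requests with $\tau\Lambda$ colors so that the primary routes of one color are link-disjoint. The lateness events within a color are independent.

Fix a link and a color. Let $Y$ count the late requests of that color whose backups use the link. Then $\mathbb E[2^Y]\le\exp(\Gamma p^z)$, and so

$$\Pr\big[Y\ge2\Gamma p^z+5\log_2K\big]\le K^{-5}.$$

The primary routes need at most $2\Lambda\le U$ words per packet. Hence the limit is exceeded with probability at most $\tau\Lambda K^{-3}$.

By (7), a backup route is not crossed in $T_2$ exchanges with probability at most $p^{24\tau^2}$. The $m\ge R/(8\tau^2)$ backups of a request are link-disjoint, so they all fail with probability at most $p^{3R}=K^{-3}$. There are fewer than $K$ requests. The run thus fails with probability at most

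$$\tau\Lambda K^{-3}+K^{-2}\le1/K.$$

A run lasts $T=O(k+z)=O(\ln K)$ exchanges, and at most $T$ runs overlap. Packets of $O(TU\ln K)$ bits suffice, which gives (2). ∎

## Appendix C
## Proof of Lemma 2

In this appendix, neighbors and distances refer to $\mathcal G'=\mathcal G-o$. For neighbors $v,u$, let $\omega^t_{vu}$ indicate that the packet from $v$ to $u$ is lost in exchange $t$. We say that this variable is located *at $(u,t)$*. These independent variables are the only randomness in the true execution.

For $0\le t\le T$, a variable at $(x,t')$ is *$(v,t)$-free* if

$$t'\ge t+\max\{1,\operatorname{dist}(v,x)\}.$$

Let $\Omega_{v,t}$ list the variables that are not $(v,t)$-free. It contains all variables of the first $t$ exchanges and, for $t\geq1$, it contains $\Omega_{v,t-1}$.

Let $P_{v,t}$ be the conditional law of $\Pi$ given $\Omega_{v,t}$. Let $Q_{v,t}$ be the corresponding conditional law when $v$ is muted in exchanges $t+1,\dots,T$. Define

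$$D_{v,t}=\mathbb E\,D(P_{v,t}\|Q_{v,t}),\qquad D_t=\sum_{v\ne o}D_{v,t}.$$

These quantities are finite, because muting gives every possible symbol positive probability. We have $D_T=0$, and $D(P\|Q_v)\le D_{v,0}$ by convexity. We will prove that, for $1\le t\le T$,

$$D_{t-1}\le AD_t+n\beta. \tag{8}$$

This gives $D_0\le n\beta(A^T-1)/(A-1)\le nA^T$, as required. Fix $t$.

**Step 1: Information about individual losses.** For neighbors $v,u$, set

$$I_{vu}=I(\omega^t_{vu};\Pi\mid\Omega_{v,t-1}).$$

We claim that, for each $u$,

$$\sum_{v}I_{vu}\le D_{u,t}. \tag{9}$$

Let $X$ list the variables at $(u,t)$, and let $\Omega'$ be the rest of $\Omega_{u,t}$. The variables in $X$ act only through the packets that $u$ sends after exchange $t$. Hence $Q_{u,t}$ depends only on $\Omega'$. By the independence of the coordinates of $X$ and the variational bound on mutual information,

$$\sum_v I(\omega^t_{vu};\Pi\mid\Omega')\le I(X;\Pi\mid\Omega')\le D_{u,t}.$$

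The variables outside $\Omega'$ are those at $(x,t')$ with $t'\ge t+\operatorname{dist}(u,x)$. If $v$ is a neighbor of $u$, all of them are $(v,t-1)$-free. Thus $\Omega_{v,t-1}$ is contained in $\Omega'$. Since $\omega^t_{vu}$ is independent of $\Omega'$,

$$I_{vu}=I(\omega^t_{vu};\Pi,\Omega_{v,t-1})\le I(\omega^t_{vu};\Pi,\Omega')=I(\omega^t_{vu};\Pi\mid\Omega').$$

This proves (9).

**Step 2: Factorization.** Fix $v$ and a value of $\Omega_{v,t-1}$. This determines all packets sent in exchange $t$. Let $m_u$ be the one from $v$ to its neighbor $u$.

For a vector $\sigma=(\sigma_u)$ of symbols, let $Q^\sigma$ be the conditional law of $\Pi$ in the following execution. In exchange $t$, each neighbor $u$ receives $\sigma_u$ from $v$, and any packet from $v$ to $o$ is unchanged. Afterwards $v$ is muted. We claim that there are nonnegative functions $g$ and $a_u$ with

$$Q^\sigma(\pi)=g(\pi)\prod_u a_u(\sigma_u,\pi). \tag{10}$$

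Fix $\pi$, and run this execution with the packets of $o$ computed from $\pi$. By induction on the exchanges, the actual list equals $\pi$ if and only if, in this modified run, the packets of every learner to $o$ agree with $\pi$.

Let $V_u$ be the set of learners within distance $T-t$ of $u$ in $\mathcal G'-v$. These sets are disjoint for different neighbors $u$. Indeed, an intersection would give a cycle through $v$ of length at most $2(T-t)+2\le2T$.

In the modified run, nothing received in exchange $t$ or later can propagate through $o$ or $v$. The remaining randomness therefore splits as follows.

- The symbol $\sigma_u$ and the later symbols from $v$ to $u$ affect only $V_u$.
- Consider a $(v,t-1)$-free variable at $(x,t')$ with $x\ne v$. Let $u$ follow $v$ on a shortest path to $x$. The distance from $u$ to $x$ in $\mathcal G'-v$ is at most $t'-t$. The variable affects only learners within distance $T-t'$ of $x$ in $\mathcal G'-v$, and these lie in $V_u$.
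- The free variables located at $v$ have no effect.
- The uniform packets from $v$ to $o$ affect only the agreement of $v$.

Thus the agreement events of the sets $V_u$ and of the remaining learners are independent, and only the event of $V_u$ depends on $\sigma_u$. This proves (10).

From now on we omit the argument $\pi$. Set

$$\bar a_u=p\,a_u(\perp)+(1-p)a_u(m_u),\qquad r_u=a_u(\perp)/\bar a_u\in[0,1/p].$$

Let $\xi=(\omega^t_{vu})_u$. Given $\Omega_{v,t-1}$, let $P'$ be the true joint law of $(\xi,\Pi)$, and let $Q'$ be their joint law when $v$ is muted after exchange $t$. By (10), the marginal of $\Pi$ under $Q'$ is $g\prod_u\bar a_u$. It is positive on the support of the true law, so $r_u$ is defined there. Under $Q'$, given $\Pi$, the coordinates of $\xi$ are independent, and $\xi_u=1$ has probability $pr_u$.

All expectations below are over the true law of $(\Omega_{v,t-1},\Pi)$. Both $\xi$ and $\Omega_{v,t-1}$ are contained in $\Omega_{v,t}$. Data processing and the chain rule therefore give

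$$\mathbb E\,D(P'_\Pi\|Q'_\Pi)+\mathbb E\,D(P'_{\xi|\Pi}\|Q'_{\xi|\Pi})\le D_{v,t}. \tag{11}$$

**Step 3: The quadratic term.** Let $q_u=P'(\xi_u=1\mid\Pi)$. The relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. Hence (11) and Pinsker's inequality give

$$2\sum_u\mathbb E(q_u-pr_u)^2\le D_{v,t}.$$

Pinsker's inequality also gives $2\,\mathbb E(q_u-p)^2\le I_{vu}$. Writing $I_v=\sum_uI_{vu}$, we obtain

$$S\triangleq\sum_u\mathbb E(1-r_u)^2\le\frac{D_{v,t}+I_v}{p^2}. \tag{12}$$

**Step 4: The linear term.** In the execution that defines $Q'$, change the probability of each event $\xi_u=1$ from $p$ to $p-p(1-p)/2$. By (10), the resulting law of $\Pi$ is

$$Q''_\Pi=Q'_\Pi\prod_u\Big(1+\frac p2(1-r_u)\Big).$$

Since $D(P'_\Pi\|Q''_\Pi)\ge0$, inequality (11) implies

$$\sum_u\mathbb E\ln\Big(1+\frac p2(1-r_u)\Big)\le D_{v,t}.$$

We have $\frac p2(1-r_u)\ge-\frac12$, and $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$. Therefore

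$$\sum_u\mathbb E(1-r_u)\le\frac{2D_{v,t}}p+S. \tag{13}$$

**Step 5: Muting one exchange earlier.** Let $\tilde a_u=\sum_\alpha\mu(\alpha)a_u(\alpha)$, where $\alpha$ ranges over all symbols. Let $B_v=B$ if $v$ is linked to $o$, and $B_v=0$ otherwise. A uniform packet equals the true one with probability $2^{-B}$, so (10) gives

$$Q_{v,t-1}\ge2^{-B_v}g\prod_u\tilde a_u. \tag{14}$$

By the definition of $\mu$, the ratio $\tilde a_u/\bar a_u$ is at least $(1-K^{-2})r_u$, and it is also at least $e^{-\beta}$. Using the first bound when $r_u\ge1/2$ and the second when $r_u<1/2$, we get

$$\ln(\bar a_u/\tilde a_u)\le2K^{-2}+(1-r_u)+4\beta(1-r_u)^2. \tag{15}$$

Since $P_{v,t-1}=P'_\Pi$, inequalities (11)–(15) yield

$$\begin{aligned}
D_{v,t-1}&\le D_{v,t}+B_v+\sum_u\mathbb E\ln(\bar a_u/\tilde a_u)\\
&\le\Big(1+\frac2p\Big)D_{v,t}+(1+4\beta)S+B_v+\frac2K\\
&\le\frac{8\beta}{p^2}(D_{v,t}+I_v)+B_v+\frac2K.
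\end{aligned}$$

Now sum over $v$. By (9), $\sum_vI_v\le D_t$. The last two terms contribute at most $nB+2\le n\beta$. This proves (8). ∎

## Appendix D
## Proof of Theorem 2

**Step 1: The network.** Set

$$\rho=K^{1/(2T)},\qquad d=\lceil8\ln K\rceil,\qquad\Delta=\lceil2d\rho\rceil.$$

By (4), and since $\ln A\geq1$,

$$e^{\sqrt{\ln K}}\le\rho\le\sqrt K,\qquad A^T\le\sqrt\rho. \tag{16}$$

Choose the number of relays $n\in\{\lceil K/\rho\rceil,\lceil K/\rho\rceil+1\}$ so that the number of sensors $M=K-1-n$ is odd. For large $K$, we have $n\le2K/\rho$ and $M\ge K/2$. Hence $n/M\le4/\rho$.

Add the sensors one at a time. Link each new sensor to $d$ relays that have fewer than $\Delta$ sensors and are pairwise at distance greater than $2T-2$ in the current sensor–relay graph. This creates no cycle of length at most $2T$.

Such relays can be chosen greedily. At most $Md/\Delta\le n/2$ relays already have $\Delta$ sensors. Each chosen relay is within distance $2T-2$ of at most $2(d\Delta)^{T-1}$ relays. The earlier choices for the same sensor therefore exclude fewer than

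$$2d(3d^2\rho)^{T-1}\le\frac{(4d^2)^T\sqrt K}{2\rho}\le\frac n2$$

relays. Here $(4d^2)^T\le\sqrt K$ for large $K$, because $T\le\sqrt{\ln K}$. So a relay is always available.

Finally, link $o$ to every relay. By the example of Section III, the network is 2-fast.

**Step 2: The events.** Choose the label $y$ uniformly. Given $y$, choose the vector $\mathbf s$ of sensor predictions uniformly among those with sum $y$. A sensor observes only its own prediction, and the observations of all other learners are constant.

Fix an event. Condition on the past, on the feedback about earlier events, on all random choices of the scheme, and on the losses on the links of $o$. These are independent of $\mathbf s$ and of the other losses during the event. Lemma 2 now applies to each fixed $\mathbf s$. Write $P^{\mathbf s}$ and $Q^{\mathbf s}_v$ for the laws in that lemma. Note that $Q^{\mathbf s}_v$ does not depend on the prediction of $v$.

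**Step 3: Changing one vote.** Draw $\mathbf s^+$ uniformly with sum $+1$. Draw $v$ uniformly among its $(M+1)/2$ positive coordinates, and obtain $\mathbf s^-$ by reversing that coordinate. By symmetry, $\mathbf s^-$ is uniform with sum $-1$, and $v$ is uniform among its negative coordinates.

For either sign, Lemma 2 gives

$$\mathbb E\,D\big(P^{\mathbf s^\pm}\|Q_v^{\mathbf s^\pm}\big)\le2nA^T/M.$$

Moreover, $Q_v^{\mathbf s^+}=Q_v^{\mathbf s^-}$. By Pinsker's inequality, Jensen's inequality and the triangle inequality, the laws of $\Pi$ given $y=+1$ and given $y=-1$ are within total variation distance $2\sqrt{nA^T/M}$.

Under our conditioning, each of the first $T$ outputs of $o$ is a function of $\Pi$. By (16), its error probability is at least

$$\frac12-\sqrt{\frac{nA^T}M}\ge\frac12-2\rho^{-1/4}\ge\frac12-2\exp\Big(-\frac14\sqrt{\ln K}\Big).$$

Averaging over the conditioning proves (5). ∎
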